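# Sharp Thresholds for Subspace Segmentation by Trace Lasso Beyond Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Adaptive Subspace Segmentation (CASS) expresses each data point through the others by minimizing the trace Lasso. Lu, Feng, Lin and Yan proved that the representation is block sparse when the subspaces are independent. This allows at most $d/r$ subspaces of dimension $r$ in $\mathbb R^d$, and it excludes intersections.

In this work, we replace independence by a necessary and sufficient condition, and we evaluate that condition sharply on random data. For random subspaces, block sparsity holds up to $(d/\gamma_r)^2$ subspaces, where $\gamma_r=r-O(1)$ is explicit. Below this threshold, every point selects all the other points of its cluster and nothing else. Above it, the share of a point reconstructed by its own cluster tends to zero. We also find a sharp threshold for fixed high-dimensional subspaces, which may intersect. Finally, for points in general position, a block sparse CASS solution never splits a cluster.

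## 1. Introduction

In subspace segmentation, one observes unit vectors $X=[X_1,\dots,X_k]\in\mathbb R^{d\times n}$ in an unknown order. The $n_i$ columns of $X_i$ span a subspace $\mathcal S_i$ of dimension $r_i$, and the task is to recover the clusters $X_i$. CASS [1] represents a point $y$ by solving

$$\min_w\ \Omega(w):=\|X\,\mathrm{Diag}(w)\|_*\quad\text{s.t.}\quad y=Xw,\tag{1}$$

where $\Omega$ is the trace Lasso [2]. When $y$ is itself a data point, its column is first removed from $X$. The affinity graph joins two points if either has a nonzero coefficient in the representation of the other. We study two properties of the solution.

**Definition 1.** (Block sparsity and exact support) Let $0\ne y\in\mathcal S_i$. The solution of (1) is *block sparse* if it vanishes outside cluster $i$. It has *exact support* if, in addition, all its coefficients in cluster $i$ are nonzero.

If every data point has exact support, the affinity graph is a disjoint union of $k$ complete graphs, one for each cluster.

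### 1.1 Summary of notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\sigma_r$ is the $r$-th largest singular value. The symbol $[B_l]_l$ denotes horizontal concatenation.

The columns of $U_i$ form an orthonormal basis of $\mathcal S_i$. We put $P_i=U_iU_i^T$ and $Q_i=I-P_i$. The matrix $X_{-i}$ collects the columns outside cluster $i$. A coefficient vector is split accordingly as $w=(u,h)$, so that $Xw=X_iu+X_{-i}h$.

### 1.2 Related work

Lu et al. [1, Theorems 1 and 2] show that, on independent subspaces, every objective obeying their Enforced Block Sparse (EBS) conditions has block sparse minimizers, and that the trace Lasso is such an objective. The later unified theory in [3] keeps the independence assumption. The survey [4] lists independent subspaces as the available guarantee for CASS, and we know of no stronger one. It lists the same guarantee for Low-Rank Representation (LRR) and Least Squares Regression (LSR).

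Independence cannot be weakened for the EBS class as a whole, since that class contains $\|w\|$. Indeed, the least norm solution has the form $w=X^T\mu$. If it were block sparse for some $0\neq y\in\mathcal S_i\cap\sum_{l\ne i}\mathcal S_l$, then $\mu\perp\mathcal S_l$ for all $l\neq i$. This would give $\|w\|^2=\mu^Ty=0$. An improvement must therefore use more about the trace Lasso than the EBS conditions.

Sparse Subspace Clustering (SSC), which minimizes $\|w\|_1$, is better understood. Elhamifar and Vidal [5] give a principal angle condition for it. Soltanolkotabi and Candès [6] analyze it through the dual point of the problem restricted to one cluster, and they cover intersecting and random subspaces. Kaba et al. [7] give a necessary and sufficient null space property. We take the restricted dual point and the two random models from [6], and our Theorem 1(b) is a trace Lasso counterpart of [7].

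On random subspaces, SSC stays block sparse for many more subspaces than CASS does. However, a basic SSC solution inside cluster $i$ uses at most $r_i$ points, and the cluster can be disconnected [8]. Remedies include a merging step [9] and mixed norms [10, 11], which trade sparsity against connectivity. Other algorithms, such as thresholding [12], also have exact clustering guarantees. To our knowledge, exact support has not previously been proved for CASS, SSC, LRR, LSR or these mixed norms on randomly sampled dependent subspaces.

### 1.3 Contributions

- We characterize block sparsity of CASS for every arrangement of subspaces (Theorem 1). The independent case of [1] follows at once. Theorem 2 treats the penalized problem.
- We prove that block sparsity implies connected clusters for points in general position, and exact support for random points (Theorem 3).
- For random subspaces, we raise the admissible number of subspaces from $d/r$ to $(d/\gamma_r)^2$. This is sharp, including the constant (Theorem 4).
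- For fixed high-dimensional subspaces, we show that one number per cluster, determined by the arrangement and the cluster sizes, decides success (Theorem 5). Two equally sampled $r$-dimensional subspaces that meet in dimension $s$ have the threshold $\sum_p\sin\theta_p=\sqrt{rs}$, where the $\theta_p$ are their principal angles.

## 2. Trace Lasso on Dependent Subspaces

Along with (1), consider the penalized problem

$$\min_w\ \tfrac12\|y-Xw\|^2+\lambda\,\Omega(w),\qquad\lambda>0.\tag{2}$$

By [2, Proposition 1], problem (2) has a unique solution for every $y$ and every $X$ with unit columns. The same then holds for (1) whenever it is feasible. To see this, let $\mu$ be a Lagrange multiplier of (1). Every solution $w$ satisfies $X^T\mu\in\partial\Omega(w)$, so it solves (2) with response $y+\mu$ and $\lambda=1$.

We need the following standard first-order facts about the nuclear norm (compare [13]).

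**Lemma 1.** *Let $Q$ be the orthogonal projector onto $\mathcal S^\perp$. Let $M$ and $E$ have columns in $\mathcal S$, and let $H$ be arbitrary.*

*(a) $\|[M,H]\|_*\ge\|M\|_*+\|QH\|_*$.*

*(b) Suppose that the columns of $M$ span $\mathcal S$, and regard $A=(MM^T)^{1/2}$ as an operator on $\mathcal S$. Then, as $t\downarrow0$,*
$$\|[M+tE,\,tH]\|_*\le\|M\|_*+t\langle A^{-1}M,E\rangle+t\|QH\|_*+O(t^2).$$

*Proof.* (a) Choose $Z_1,Z_2$ of operator norm at most one, with columns in $\mathcal S$ and $\mathcal S^\perp$ respectively, such that $\langle Z_1,M\rangle=\|M\|_*$ and $\langle Z_2,H\rangle=\|QH\|_*$. Their ranges are orthogonal, so $\|[Z_1,Z_2]\|\le1$. Pair this matrix with $[M,H]$.

(b) The left side is at most $\|[M+tE,\,t(I-Q)H]\|_*+t\|QH\|_*$. Among matrices with columns in $\mathcal S$, the nuclear norm is smooth near the full rank matrix $[M,0]$, and its gradient there is $[A^{-1}M,0]$. ∎

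### 2.1 CASS with clean data

Fix a cluster $i$ and define

$$g_i(v)=\min\{\|X_i\mathrm{Diag}(z)\|_*:X_iz=v\},\qquad R_i(h)=\|Q_iX_{-i}\mathrm{Diag}(h)\|_*.\tag{3}$$

The function $g_i$ is a norm on $\mathcal S_i$. Using the least norm $z$ and the bound $\|X_i\mathrm{Diag}(z)\|_*\le\sqrt{r_i}\,\|z\|$, we get

$$g_i(v)\le\sqrt{r_i}\,\|v\|/\sigma_{r_i}(X_i).\tag{4}$$

Call $y\in\mathcal S_i$ *generic* if it is not in the span of fewer than $r_i$ columns of $X_i$. For generic $y$, let $z$ attain $g_i(y)$, and put $M=X_i\mathrm{Diag}(z)$ and $A=(MM^T)^{1/2}$. The columns of $M$ span $\mathcal S_i$, so the objective in (3) is differentiable at $z$. Hence there is a unique multiplier $\nu=\nu(y)\in\mathcal S_i$ with

$$\nu^Tx_j=z_j\,x_j^TA^{-1}x_j\quad\text{for every column }x_j\text{ of }X_i.\tag{5}$$

Equivalently, $\nu^TX_iu=\langle A^{-1}M,X_i\mathrm{Diag}(u)\rangle$ for all $u$. Since $\|A^{-1}M\|=1$,

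$$\nu^Ty=g_i(y),\qquad\nu^Tv\le g_i(v)\quad\text{for all }v\in\mathcal S_i.\tag{6}$$

Call $h$ *admissible* if $X_{-i}h\in\mathcal S_i$, and set

$$\varphi_i(\nu)=\sup\{\nu^TX_{-i}h:\ h\text{ admissible},\ R_i(h)\le1\}.$$

**Projected Null Space (PNS) Condition.** Cluster $i$ satisfies the PNS condition if $g_i(X_{-i}h)\le R_i(h)$ for every admissible $h$.

**Theorem 1.** *Let the subspaces be arbitrary.*

*(a) For generic $y\in\mathcal S_i$, the solution of (1) is block sparse if and only if $\varphi_i(\nu(y))\le1$.*

*(b) The solution is block sparse for every nonzero $y\in\mathcal S_i$ if and only if cluster $i$ satisfies the PNS condition.*

*Proof.* By uniqueness, block sparsity means that $(z,0)$ is optimal, where $z$ attains $g_i(y)$.

We first prove sufficiency. Let $(u,h)$ be feasible. Then $v=X_{-i}h=y-X_iu$ lies in $\mathcal S_i$, so $h$ is admissible. Lemma 1(a) gives

$$\Omega(u,h)\ge g_i(y-v)+R_i(h).\tag{7}$$

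In case (a), the right side is at least $\nu^T(y-v)+\nu^Tv=g_i(y)$. In case (b), it is at least $g_i(y-v)+g_i(v)\ge g_i(y)$. So $(z,0)$ is optimal.

For necessity, let $y$ be generic with $(z,0)$ optimal. Take an admissible $h$ and write $v=X_{-i}h=X_iu$. The point $(z-tu,th)$ is feasible, so Lemma 1(b) and (5) give

$$g_i(y)\le\Omega(z-tu,th)\le g_i(y)-t\,\nu^Tv+tR_i(h)+O(t^2).$$

Thus $\nu^Tv\le R_i(h)$, which proves (a). By (6), we also obtain

$$R_i(h)\ge\nu^Ty-\nu^T(y-v)\ge g_i(y)-g_i(y-v).$$

In case (b) this holds for all generic $y$, and these are dense in $\mathcal S_i$. Letting $y\to v$ gives $R_i(h)\ge g_i(v)$. ∎

For independent subspaces, every admissible $h$ has $X_{-i}h=0$. The PNS condition is then automatic, and we recover [1, Theorem 2].

A simple way to check the condition is a projected form of the dual norm bound in [2]. Suppose that no column of $X_{-i}$ lies in $\mathcal S_i$. For $\mu\in\mathbb R^d$, let $W(\mu)$ have the columns $(\mu^Tx_j)\,Q_ix_j/\|Q_ix_j\|^2$, where $x_j$ runs over $X_{-i}$. Then, for every $h$,

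$$|\mu^TX_{-i}h|=|\langle W(\mu),Q_iX_{-i}\mathrm{Diag}(h)\rangle|\le\|W(\mu)\|\,R_i(h).\tag{8}$$

**Corollary 1.** *Let $\theta_{il}>0$ be the smallest principal angle between $\mathcal S_i$ and $\mathcal S_l$. Cluster $i$ satisfies the PNS condition if*
$$r_i\sum_{l\ne i}\|X_l\|^2\cot^2\theta_{il}\le\sigma_{r_i}(X_i)^2.$$

*Proof.* For a unit vector $\mu\in\mathcal S_i$, we have $\|W(\mu)\|_F^2\le\sum_{l\neq i}\|X_l\|^2\cot^2\theta_{il}$. For admissible $h$ with $v=X_{-i}h\ne0$, apply (8) with $\mu=v/\|v\|$, and then apply (4). ∎

### 2.2 CASS with a noisy point

The same argument applies to (2), where $y$ need not lie in any of the subspaces.

**Theorem 2.** *Let $z$ solve (2) with dictionary $X_i$, and put $\mu=(y-X_iz)/\lambda$. If $\mu^TX_{-i}h\le R_i(h)$ for all $h$, then $(z,0)$ is the solution of (2) with dictionary $X$. The converse holds when $X_i\mathrm{Diag}(z)$ has rank $r_i$.*

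*Proof.* Optimality of $z$ means that $\mu^TX_iu\le\|X_i\mathrm{Diag}(u)\|_*$ for all $u$, with equality at $z$. With the hypothesis and Lemma 1(a), this gives $\mu^TXw\le\Omega(w)$ for all $w$, with equality at $(z,0)$. This is the optimality condition for (2).

Conversely, by Lemma 1(b), moving from $(z,0)$ to $(z,th)$ changes the objective by at most $\lambda t\,(R_i(h)-\mu^TX_{-i}h)+O(t^2)$. If $(z,0)$ is optimal, this change is nonnegative. ∎

### 2.3 The grouping effect

By (5), the coefficient of $x_j$ is the value at $x_j$ of the smooth function $x\mapsto\nu^Tx/(x^TA^{-1}x)$ on the unit sphere of $\mathcal S_i$. This function vanishes only on a hyperplane, which forces each cluster to be connected.

**Theorem 3.** *Suppose that $n_i>r_i$ and that every $r_i$ points of cluster $i$ are linearly independent.*

*(a) If the solution for a point of this cluster is block sparse, it has at least $\max(r_i,n_i-r_i)$ nonzero entries. If all these solutions are block sparse, the cluster is connected.*

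*(b) If the points are independent and uniform on the unit sphere of $\mathcal S_i$, then almost surely each block sparse solution has exact support.*

*Proof.* (a) Each point $y$ is generic with respect to the other $n_i-1$ points, so $z$ has at least $r_i$ nonzero entries. By (5), the points with zero coefficient lie in $\mathcal S_i\cap\nu^\perp$, and $\nu\ne0$ by (6). There are at most $r_i-1$ such points, which leaves at least $n_i-r_i$ nonzero entries.

Every connected component of the cluster therefore has at least $\max(r_i,n_i-r_i)+1>n_i/2$ vertices. Hence there is only one component.

(b) If $n_i=r_i+1$, this follows from (a). Otherwise, fix $y$ and another point $x_j$ of the cluster. Let $\nu'\ne0$ be the multiplier for $y$ after $x_j$ is also removed from the dictionary. It is independent of $x_j$.

If $z_j=0$, removing $x_j$ changes neither the other coefficients nor $A$. Then (5) gives $\nu=\nu'$ and $x_j^T\nu'=0$. The last event has probability zero. ∎

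Under these general position assumptions, block sparsity for all points makes the true segmentation the only partition into $k$ parts with zero normalized cut.

## 3. Sharp Thresholds on Random Data

### 3.1 Data models and settings

From now on, given the subspaces, the data points are independent and uniform on the unit spheres of their subspaces. The subspaces are random in Section 3.3 and fixed in Section 3.4.

We let $n\to\infty$ and put $L=\log n$. A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $c$, it holds with probability $1-O(n^{-c})$. The terms $O(\cdot)$ and $o(1)$ may depend on $c$. Union bounds over all points and clusters are therefore harmless.

We use three standard facts.

**Concentration** [14, Theorem 5.1.4]. If $\xi$ is uniform on the unit sphere of $\mathbb R^p$ and $f$ is 1-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|\ge t)\le2e^{-c_0pt^2}$ for an absolute constant $c_0>0$. So the deviation is $O(\sqrt{L/p})$ w.o.p.

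**Fourth moments.** For the same $\xi$ and any fixed $u$,

$$\mathbb E\,(u^T\xi)^2\xi\xi^T=\frac{\|u\|^2I+2uu^T}{p(p+2)}.\tag{9}$$

**Matrix Chernoff bound** [15, Theorem 1.1]. Let $H$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $T$, and let $0<\delta<1$.

- If $\mathbb EH\preceq\alpha I$, then $H\preceq(1+\delta)\alpha I$ except with probability at most $pe^{-\delta^2\alpha/(3T)}$.
- If $\mathbb EH\succeq\alpha I$, then $H\succeq(1-\delta)\alpha I$ with the same bound on the failure probability.

When $p\le n$ and $\alpha/(TL)\to\infty$, we may take $\delta=o(1)$ w.o.p. For the upper bound, it suffices that the summands have norm at most $T$ w.o.p., because discarding larger summands only decreases the mean.

### 3.2 The cost of a single cluster

For $\xi$ uniform on the unit sphere of $\mathbb R^r$, with coordinates $\xi^{(1)},\dots,\xi^{(r)}$, define $\gamma_r>0$ by

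$$\gamma_r^{-2}=\sup\Big\{\mathbb E\,\frac{(\xi^{(1)})^2}{\xi^T\Lambda^{-1}\xi}:\ \Lambda=\mathrm{Diag}(a,b,\dots,b)\succ0,\ \mathrm{tr}\,\Lambda=1\Big\}.\tag{10}$$

**Lemma 2.** *We have $\gamma_1=1$ and $r-O(1)\le\gamma_r\le r$. Moreover:*

*(a) For each $r$, there is a bounded function $f(\xi)$ with $\mathbb Ef\xi=e_1$ and $\mathrm{tr}\big[(\mathbb Ef^2\xi\xi^T)^{1/2}\big]=\gamma_r$.*

*(b) If $r$ is fixed or $r\to\infty$, there is a vector function $\zeta(\xi)$ with*
$$\xi^T\zeta=\xi^{(1)},\qquad\|\zeta\|=O(|\xi^{(1)}|),\qquad\mathbb E\zeta\zeta^T\preceq(1+o(1))\gamma_r^{-2}I.$$

*Proof.* For $r=1$, take $f=\xi$ and $\zeta=1$. Let $r\ge2$. By dominated convergence, the expectation in (10) tends to zero as $a\to0$ or $b\to0$. So the supremum is attained at some $\Lambda\succ0$. Put

$$q=\xi^T\Lambda^{-1}\xi,\qquad\zeta=\xi^{(1)}\Lambda^{-1}\xi/q,\qquad f=\gamma_r^2\,\xi^{(1)}/q.$$

The partial derivatives of the expectation in $a$ and $b$ are $\mathbb E(\zeta^{(1)})^2$ and $(r-1)\mathbb E(\zeta^{(2)})^2$. Stationarity under the constraint $a+(r-1)b=1$, together with sign symmetry, gives $\mathbb E\zeta\zeta^T=cI$. Here

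$$c=\mathbb E\,\zeta^T\Lambda\zeta=\mathbb E\big[(\xi^{(1)})^2/q\big]=\gamma_r^{-2}.$$

This proves (b) for fixed $r$. Sign symmetry also gives $\mathbb Ef\xi=e_1$. Since $f\xi=\gamma_r^2\Lambda\zeta$, we get $\mathbb Ef^2\xi\xi^T=\gamma_r^2\Lambda^2$, which proves (a). The choice $\Lambda=I/r$ in (10) shows that $\gamma_r\le r$.

For $r\to\infty$, take instead $\zeta=\xi^{(1)}D\xi/(\xi^TD\xi)$ with $D=\mathrm{Diag}(\frac12,1,\dots,1)$. Then $\|\zeta\|\le2|\xi^{(1)}|$ and $(\xi^TD\xi)^{-2}\le1+3(\xi^{(1)})^2$. The matrix $\mathbb E\zeta\zeta^T$ is diagonal, and sixth moments of the coordinates of $\xi$ are $O(r^{-3})$. So (9) yields

$$\mathbb E\zeta\zeta^T\preceq(1+O(1/r))\,r^{-2}I.$$

As $\gamma_r\le r$, this proves (b). Finally, Cauchy–Schwarz gives $(\xi^{(1)})^2\le(\xi^T\Lambda^{-1}\xi)(\zeta^T\Lambda\zeta)$ for every $\Lambda\succ0$. Hence $\gamma_r^{-2}\le\|\mathbb E\zeta\zeta^T\|$, and so $\gamma_r\ge r-O(1)$. ∎

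**Lemma 3.** *Let $\Xi=[\xi_1,\dots,\xi_m]$ have independent uniform unit columns in $\mathbb R^r$, where $m\le n$ and $rL^2=o(m)$. Let $g$ and $\nu$ be defined by (3) and (5) for $\Xi$, and fix a unit vector $u$. The following hold w.o.p.*

*(a) $\|\frac rm\Xi\Xi^T-I\|=O(\sqrt{rL/m})$.*

*(b) For both $h=\frac rm\Xi^Tu$ and $h=\Xi^T(\Xi\Xi^T)^{-1}u$,*
$$\Xi\,\mathrm{Diag}(h)^2\,\Xi^T\preceq(1+o(1))\,(I+2uu^T)/m.$$

*(c) For all $v\in\mathbb R^r$,*
$$(1-o(1))\,\gamma_r|u^Tv|\le\sqrt m\,g(v)\le(1+o(1))\,\gamma_r\|v\|.$$

*(d) $\|\nu(u)\|=(1+o(1))\,\gamma_r/\sqrt m$.*

*Proof.* (a) Apply the Chernoff bound with $T=1$ and $\alpha=m/r$.

(b) For the first $h$, conjugate the matrices $(u^T\xi_j)^2\xi_j\xi_j^T$ by $(I+2uu^T)^{-1/2}$. By (9) and concentration, the Chernoff bound applies with $\alpha=m/r^2$ and $T=O(L/r)$.

The second $h$ differs from the first by $h'=\Xi^T\Delta u$, where $\Delta=(\Xi\Xi^T)^{-1}-\frac rmI$. By (a), $\|\Delta\|=O(\frac rm\sqrt{rL/m})$. By rotation invariance, the law of $h'$ is unchanged if $u$ is replaced by an independent uniform unit vector. Conditioning on $\Xi$ and using concentration then gives

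$$\|h'\|_\infty=O(rL/m^{3/2}),\qquad\|\Xi\,\mathrm{Diag}(h')\|=O(\sqrt r\,L/m)=o(m^{-1/2}).$$

The claim is equivalent to $\|(I+2uu^T)^{-1/2}\,\Xi\,\mathrm{Diag}(h)\|\le(1+o(1))m^{-1/2}$, so it survives this perturbation.

(c) By passing to subsequences, assume that $r$ is fixed or $r\to\infty$. Rotate so that $u=e_1$, and let $Z=[\zeta(\xi_j)]_j$ with $\zeta$ from Lemma 2(b). The Chernoff bound with $T=O(L/r)$ gives $\|Z\|^2\le(1+o(1))m/\gamma_r^2$. If $\Xi z=v$, then $u^Tv=\langle Z,\Xi\,\mathrm{Diag}(z)\rangle$. This proves the lower bound.

For $r\to\infty$, the upper bound follows from (4), (a) and $\gamma_r\sim r$. For fixed $r$, take $z_j=f(\xi_j)/m$ with $f$ from Lemma 2(a). Hoeffding's inequality gives

$$\Xi z=e_1+o(1),\qquad\sqrt m\,\|\Xi\,\mathrm{Diag}(z)\|_*=\gamma_r+o(1).$$

By (4) and (a), the norm $\sqrt m\,g$ is $2r$-Lipschitz. Hence $\sqrt m\,g(e_1)\le\gamma_r+o(1)$. By rotation invariance, the same bound holds on any fixed finite net of the sphere. The Lipschitz bound then extends it to the whole sphere.

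(d) The vector $u$ is almost surely generic. By (6), $g(u)\le\|\nu(u)\|\le\max_{\|v\|=1}g(v)$. Now apply (c). ∎

### 3.3 Results for random subspaces

**Theorem 4.** *Let $\mathcal S_1,\dots,\mathcal S_k$ be independent, uniformly distributed $r$-dimensional subspaces of $\mathbb R^d$, with $m$ points each. Assume that $d\le n=km$ and*
$$r\log^2n=o(\min(m,d)).$$
*Fix $\varepsilon\in(0,1)$. The following hold w.o.p.*

*(a) If $k\le(1-\varepsilon)(d/\gamma_r)^2$, the solution of (1) has exact support for every data point.*

*(b) If $k\ge(1+\varepsilon)(d/\gamma_r)^2$, no data point has a block sparse solution. In fact, for every data point $y$, with cluster $i$ and solution $(u,h)$, we have $y^TX_iu=o(1)$.*

The dimension $r$ may be fixed or growing. The assumption $d\le n$ only excludes a case in which the subspaces are almost surely independent.

*Proof.* Fix $i$, and condition on $\mathcal S_i$ and $X_i$. We first show that, for any fixed $\mu\in\mathbb R^d$ and any $K\ge\max(k,(1-\varepsilon)d^2/r^2)$, w.o.p.

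$$\|W(\mu)\|^2\le(1+o(1))\,\big(\|\mu\|^2+2\|Q_i\mu\|^2\big)\,Km/d^2.\tag{11}$$

Each point $x_j$ outside cluster $i$ is marginally uniform on the unit sphere of $\mathbb R^d$. By concentration, all these points satisfy

$$\|P_ix_j\|\le\sqrt{r/d}+O(\sqrt{L/d})=o(1),\qquad(\mu^Tx_j)^2=O(\|\mu\|^2L/d).$$

Therefore $W(\mu)W(\mu)^T\preceq(1+o(1))\sum_{l\ne i}H_l$, where

$$H_l=\sum_{x_j\text{ in cluster }l}(\mu^Tx_j)^2\,Q_ix_jx_j^TQ_i.$$

The matrices $H_l$ are independent. By (9), $\mathbb EH_l\preceq m\,d^{-2}(\|\mu\|^2+2\|Q_i\mu\|^2)I$. By Lemma 3(a), $\|H_l\|=O(\|\mu\|^2Lm/(dr))$ w.o.p. In the Chernoff bound, $\alpha/(TL)$ is thus at least a constant multiple of

$$Kr/(dL^2)\ge(1-\varepsilon)\,d/(rL^2)\to\infty.$$

This proves (11).

Now let $y$ be a data point of cluster $i$. Given $\mathcal S_i$, it is independent of the other $m-1$ points of the cluster, so Lemma 3 applies with $y$ as the fixed unit vector.

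(a) The vector $\nu=\nu(y)$ depends only on cluster $i$, and $Q_i\nu=0$. Take $K=(1-\varepsilon)d^2/\gamma_r^2$. Then (8), (11) and Lemma 3(d) give

$$\varphi_i(\nu)^2\le\|W(\nu)\|^2\le1-\varepsilon+o(1).$$

Theorems 1(a) and 3(b) give exact support.

(b) By Lemma 3(a), $X_lX_l^T\succeq(1-o(1))\frac mrP_l$ for all $l$. The Chernoff bound with $T=1$ and $\alpha=(k-1)r/d$ gives $\sum_{l\ne i}P_l\succeq(1-o(1))\frac{kr}dI$. Hence $\sigma_d(X_{-i})^2\ge(1-o(1))n/d$. Representing $y$ by the least norm combination of the columns of $X_{-i}$, as in (4), shows that the solution obeys

$$\Omega(u,h)\le(1+o(1))\,d/\sqrt n.$$

Put $\omega=y^TX_iu$, so that $y^TX_{-i}h=1-\omega$. Use Lemma 1(a), Lemma 3(c), and then (8) and (11) with $\mu=y$ and $K=k$. This gives

$$\Omega(u,h)\ge g_i(X_iu)+R_i(h)\ge(1-o(1))\Big(\frac{\gamma_r}{\sqrt m}|\omega|+\frac d{\sqrt n}|1-\omega|\Big).$$

Let $\beta=\gamma_r\sqrt k/d\ge\sqrt{1+\varepsilon}$. The two bounds imply $\beta|\omega|+|1-\omega|\le1+o(1)$. So $(\beta-1)|\omega|\le o(1)$, and $\omega=o(1)$. A block sparse solution would have $\omega=1$.

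A union bound over the data points completes the proof. ∎

The positive part extends to the penalized problem.

**Corollary 2.** *In the setting of Theorem 4(a), let $\lambda>0$. Suppose that $(y,\mathcal S_i,X_i)$ is independent of the other subspaces and their points, and that*
$$\|Q_iy\|^2\le\varepsilon\lambda^2\gamma_r^2/(3m).$$
*Then w.o.p. the solution of (2) vanishes outside cluster $i$.*

*Proof.* Let $\mu$ be as in Theorem 2. We have $\mu^Tv\le g_i(v)$ on $\mathcal S_i$, so Lemma 3(c) gives $\|P_i\mu\|^2\le(1+o(1))\gamma_r^2/m$. Also $Q_i\mu=Q_iy/\lambda$. With $K=(1-\varepsilon)d^2/\gamma_r^2$, (11) gives

$$\|W(\mu)\|^2\le(1+\varepsilon)(1-\varepsilon)+o(1)<1.$$

Apply (8) and Theorem 2. ∎

### 3.4 Results for fixed subspaces

Now let the $k\ge2$ subspaces be deterministic. Put

$$\tau=\min_{i\ne l}\|Q_iU_l\|_F^2.$$

For two subspaces of equal dimension, $\|Q_iU_l\|_F^2$ is the sum of the squared sines of their principal angles. We assume that

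$$\max_l\frac{r_l}{n_l}\,L^2=o(1),\qquad k\,r_{\max}\,\frac{n_{\max}}{n_{\min}}\,L=o(\tau^2).\tag{12}$$

Since $\tau\le r_l$ for every $l$, all dimensions tend to infinity. For example, (12) holds when $k$ is fixed, all dimensions equal $r$, each cluster has $r^2$ points, and $\tau\ge r^{0.6}$. Large intersections are allowed.

Fix $i$, and write $B_l=Q_iU_l$ for $l\ne i$. For a tuple $\mathbf v=(v_l)_{l\ne i}$ with $v_l\in\mathcal S_l$, put

$$t_l=\|v_l\|/\sqrt{n_l},\qquad N(\mathbf v)=\big\|[t_lB_l]_l\big\|_*.$$

The norm $t\mapsto\|[t_lB_l]_l\|_*$ is invariant under sign changes, so it is monotone in each $|t_l|$. Hence $N$ is a norm. For $\nu\in\mathcal S_i$, define

$$\psi_i(\nu)=\max\Big\{\nu^T\sum_lv_l:\ \sum_lv_l\in\mathcal S_i,\ N(\mathbf v)\le1\Big\},\qquad\kappa_i=\frac{r_i}{\sqrt{n_i}}\,\mathbb E\,\psi_i(\xi),$$

where $\xi$ is uniform on the unit sphere of $\mathcal S_i$. The number $\kappa_i$ depends only on the subspaces and the ratios of the cluster sizes.

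**Theorem 5.** *Assume (12) and fix $\varepsilon>0$. The following hold w.o.p.*

*(a) If $\kappa_i\le1-\varepsilon$, the solution of (1) has exact support for every point of cluster $i$.*

*(b) If $\kappa_i\ge1+\varepsilon$, no point of cluster $i$ has a block sparse solution.*

The proof rests on the following comparison.

**Lemma 4.** *Under (12), for each fixed $\nu\in\mathcal S_i$, we have $\varphi_i(\nu)=(1+o(1))\,\psi_i(\nu)$ w.o.p. The error and probability bounds do not depend on $\nu$.*

*Proof.* The matrix $[B_l]_l/\sqrt k$ has norm at most one. Pairing it with $[t_lB_l]_l$ gives

$$\sum_lt_l\le\sqrt k\,N(\mathbf v)/\tau.\tag{13}$$

Write $X_l=U_l\Xi_l$.

*Lower bound.* Let $\mathbf v$ attain $\psi_i(\nu)$, and write $v_l=\|v_l\|U_lu_l$ with $\|u_l\|=1$. Let $h_l$ be the least norm solution of $X_lh_l=v_l$. Then $h=(h_l)_l$ is admissible, and $\nu^TX_{-i}h=\psi_i(\nu)$. Lemma 3(b) and the monotonicity of $H\mapsto\mathrm{tr}(H^{1/2})$ give

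$$R_i(h)\le(1+o(1))\big\|[t_lB_l,\ \sqrt2\,t_lB_lu_l]_l\big\|_*\le(1+o(1))\Big(N(\mathbf v)+\sqrt2\sum_lt_l\Big).$$

By (12) and (13), the right side is at most $1+o(1)$.

*Upper bound.* Consider the functional $\mathbf v\mapsto\nu^T\sum_lv_l$ on the kernel of the map $\mathbf v\mapsto Q_i\sum_lv_l$. Its norm with respect to $N$ is $\psi_i(\nu)$. Extend it to all tuples without increasing the norm. Every functional vanishing on this kernel has the form $\eta^T\sum_lv_l$ with $\eta\perp\mathcal S_i$. So there is $\mu\in\nu+\mathcal S_i^\perp$ with

$$\mu^T\sum_lv_l\le\psi_i(\nu)\,N(\mathbf v)\quad\text{for all }\mathbf v.\tag{14}$$

For admissible $h$, we have $\nu^TX_{-i}h=\mu^TX_{-i}h$. If $\psi_i(\nu)=0$, then (14) gives $\mu^TX_{-i}=0$, so $\varphi_i(\nu)=0$. Otherwise, rescale $\nu$ and $\mu$ so that $\psi_i(\nu)=1$.

Write $U_l^T\mu=c_ln_l^{-1/2}u_l$, with $c_l\ge0$ and new unit vectors $u_l$. By (14), $\sum_lt_lc_l\le\|[t_lB_l]_l\|_*$ for all real $t_l$. A second norm-preserving extension yields a matrix $Y=[Y_l]_l$ with

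$$\|Y\|\le1,\qquad\langle Y_l,B_l\rangle=c_l.$$

Fix $\delta\in(0,1)$, and set

$$Y_l'=(Y_l+\delta B_l/\sqrt k)(I-u_lu_l^T),\qquad C_l=B_l^TY_l'.$$

These matrices satisfy

$$\|[Y'_l]_l\|\le1+\delta,\quad Y_l'u_l=0,\quad\|C_l\|\le2,\quad\mathrm{tr}\,C_l\ge c_l+\delta\tau/\sqrt k-2.$$

The function $\xi\mapsto\xi^TC_l\xi$ is 4-Lipschitz on the sphere and has mean $\mathrm{tr}(C_l)/r_l$. By concentration and (12), w.o.p. every point $x_j=U_l\xi_j$ of every cluster $l\neq i$ satisfies

$$r_l\,\xi_j^TC_l\xi_j\ge\mathrm{tr}\,C_l-O(\sqrt{r_lL})>c_l.$$

Thus $\rho_j=c_l/(r_l\,\xi_j^TC_l\xi_j)$ lies in $[0,1]$. Let $V$ have the columns

$$V_j=\rho_j\,r_l\,n_l^{-1/2}\,(u_l^T\xi_j)\,Y_l'\xi_j.$$

Since $Q_ix_j=B_l\xi_j$, we have

$$(Q_ix_j)^TV_j=c_ln_l^{-1/2}u_l^T\xi_j=\mu^Tx_j.$$

Moreover, Lemma 3(b) and $Y'_lu_l=0$ give

$$VV^T\preceq(1+o(1))\sum_lY_l'(I+2u_lu_l^T)Y_l'^T\preceq(1+o(1))(1+\delta)^2I.$$

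Therefore, for every admissible $h$,

$$\nu^TX_{-i}h=\langle V,Q_iX_{-i}\mathrm{Diag}(h)\rangle\le(1+\delta+o(1))\,R_i(h).$$

As $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 5.* Let $y$ be a point of cluster $i$, and put $\nu=\nu(y)$. This vector is independent of $X_{-i}$, so Lemma 4 applies to it. Since $r_i\to\infty$, Lemmas 2 and 3(d) give $\|\nu\|=(1+o(1))\,r_i/\sqrt{n_i}$.

Rotating the whole cluster within $\mathcal S_i$ rotates $\nu$ in the same way. Hence $\nu/\|\nu\|$ is uniform on the unit sphere of $\mathcal S_i$. By (13), the seminorm $\psi_i$ is Lipschitz with constant at most $\sqrt{k\,n_{\max}}/\tau$. Concentration and (12) now give

$$\frac{r_i}{\sqrt{n_i}}\,\psi_i\Big(\frac\nu{\|\nu\|}\Big)=\kappa_i+O\Big(\frac{\sqrt{k\,r_i\,L\,n_{\max}/n_i}}{\tau}\Big)=\kappa_i+o(1).$$

So $\varphi_i(\nu)=(1+o(1))(\kappa_i+o(1))$ w.o.p. Theorems 1(a) and 3(b) and a union bound finish the proof. ∎

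**Corollary 3.** *Assume (12), with all dimensions equal to $r$ and all cluster sizes equal to $m$.*

*(a) Let $a_{il}=\|U_i^TU_l\|_F/\sqrt r$ be the normalized affinity. Then*
$$\kappa_i^2\le\sum_{l\ne i}\frac{a_{il}^2}{(1-a_{il}^2)^2}.$$

*(b) Let $k=2$, let $s=\dim(\mathcal S_1\cap\mathcal S_2)$, and let $\theta_1,\dots,\theta_r$ be the principal angles. Then*
$$\kappa_1=\kappa_2=\frac{\sqrt{rs}}{\sum_p\sin\theta_p}+o(1).$$

*Proof.* (a) Let $Y=\big[\|P_l\xi\|\,B_l/\|B_l\|_F^2\big]_l$. Then

$$\xi^T\sum_lv_l\le\sqrt m\sum_lt_l\|P_l\xi\|=\sqrt m\,\langle Y,[t_lB_l]_l\rangle.$$

So $\psi_i(\xi)^2\le m\|Y\|^2\le m\sum_l\|P_l\xi\|^2/\|B_l\|_F^4$. Now use $\mathbb E\|P_l\xi\|^2=a_{il}^2$, the identity $\|B_l\|_F^2=r(1-a_{il}^2)$, and Jensen's inequality.

(b) Let $P_\cap$ project onto the intersection. In the definition of $\psi_1$, the vector $v_2$ ranges over the intersection, and $N(v_2)=\|v_2\|\sum_p\sin\theta_p/\sqrt m$. Hence

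$$\kappa_1=r\,\mathbb E\|P_\cap\xi\|\Big/\sum_p\sin\theta_p,$$

and the same formula holds for $\kappa_2$. The variable $\|P_\cap\xi\|$ has second moment $s/r$ and, by concentration, variance $O(1/r)$. So its mean is $\sqrt{s/r}+O(r^{-1/2})$. Finally, $\sum_p\sin\theta_p\ge\tau$ and $\sqrt r=o(\tau)$. ∎

For a fixed number of subspaces, part (a) gives exact support at a constant affinity. For comparison, the sufficient condition for block sparsity of SSC in [6, Theorem 2.8] requires an affinity of order $\sqrt{\log(m/r)}/\log n$, which tends to zero.

As an example of part (b), take two subspaces that are orthogonal apart from their intersection. Then $\sum_p\sin\theta_p=r-s$, and the transition occurs at

$$\frac sr=\frac{3-\sqrt5}{2}\approx0.382.$$

In this example the bound in (a) is asymptotically an equality.

## 4. Conclusions and Future Work

We have given an exact condition for block sparsity of CASS, and we have shown that it also yields connected clusters for points in general position. On random data, CASS selects exactly the correct cluster for up to $(d/\gamma_r)^2$ subspaces, and also for subspaces that share a constant fraction of their dimensions. Both thresholds are sharp.

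Several questions remain open. First, Theorem 2 and Corollary 2 allow noise in the represented point but not in the dictionary. Second, we have not optimized the logarithmic factors in the sampling assumptions. Third, our negative results concern block sparsity, and spectral clustering may still recover the labels somewhat beyond the thresholds.
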